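# Deep learning of point processes with covariates recorded only at the events

Claude

*Autonomous unpublished manuscript*

*Summary.* Ratio models estimate relative intensities from covariates recorded at the event times, whatever the baseline intensity. We show that the same data also identify how the total intensity depends on a diffusive covariate, although the baseline and the law of the covariate are unknown. We prove an oracle inequality for a contrast built from close pairs of events. Up to logarithms, the minimax rate over a Hölder class is $T^{-2\beta/(2\beta+d+2)}$, so the missing covariate path costs two dimensions. We also find the minimax exponent for composition classes and attain it with deep neural networks.

## 1. Point process with covariates recorded at the events

Let $X=(X_t)_{t\ge0}$ be a stationary process in $\mathcal X=[0,1]^d$ with marginal law $\pi$. Let $N$ be a counting process which, given $X$, is Poisson with intensity
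$$\lambda_t=\lambda_0(t)\lambda^*(X_t).\tag{1.1}$$
The baseline $\lambda_0$ is an unknown measurable function, and the law of $X$ is unknown too. We fix the scale by $\pi(\lambda^*)=1$, where $\pi(h)=\int h\,d\pi$. The aim is to estimate $\lambda^*$ from
$$\{(t,X_t):\ 0<t\le T,\ \Delta N_t=1\}.\tag{1.2}$$
Nothing is observed between events.

The question comes from Gyotoku, Muni Toke and Yoshida [6]. Their oracle inequality for deep learning assumes that the whole path of $X$ is available, and their likelihood contrast contains $\int_0^T\lambda(X_t)dt$. Their order book data, however, have the form (1.2), with one snapshot per market order. They fit these data with the ratio models of [11, 12], whose contrasts involve neither the time integral nor the baseline. A ratio model describes which type of event occurs. It does not say how the covariates affect the frequency of events. Can that be learned from the same data, and at what rate?

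The recorded covariates have the law $\mu=\lambda^*\pi$, which does not separate $\lambda^*$ from $\pi$. The separation comes from pairs of events that are close in time. A diffusive covariate crosses a feature of width $\ell$ in time $\ell^2$, and only about $T\ell^2$ pairs are that close. We prove that this factor $\ell^2$ is the price of the observation scheme. The upper bound requires no Markov property and no smoothness of $\pi$ or $\lambda_0$. The lower bound holds already for a time-changed Brownian motion with a known baseline.

Nonparametric rates for covariate-driven intensities are given in [6], by Giordano, Kirichenko and Rousseau [5], and by Yara and Terada [19]. In these works the covariate is observed whether or not an event occurs. Rathbun, Shiffman and Gwaltney [13] and Waagepetersen [18] treat partially observed covariates by means of extra measurements away from the events. Coeurjolly and Møller [2] avoid the integral in log-linear spatial models by using derivatives of the covariate. Closest to (1.2) are the parametric studies of Duffie and Glynn [4], on Markov processes sampled at state-dependent times, and of Diggle, Menezes and Su [3], on preferential sampling. We know of no earlier nonparametric rate for $\lambda^*$ under (1.2).

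Several ingredients are borrowed. Weighting events by the inverse intensity is due to Stoyan and Grabarnik [15]. Comparing pairs with single events underlies Zelterman's estimator of a Poisson mean [21]. Our estimating equation is of instrumental-variable type; see Kim et al. [9] for deep learning in such problems. Using fresh data at each step of an iteration is a familiar device [8]. The network approximation follows Yarotsky [20], Schmidt-Hieber [14] and Suzuki [16].

Section 2 states the oracle inequality and Section 3 the minimax rate. Section 4 returns to the marked ratio model. The proofs occupy Sections 5–7.

## 2. A contrast function and a bound for the error

Fix $K\ge2$ and $\gamma\in(0,1]$. We assume the following conditions, jointly called [A].

**[A1]** $X$ is strictly stationary and continuous, and $\pi$ has a density with values in $[K^{-1},K]$. The $\alpha$-mixing coefficient satisfies $\alpha^X(t)\le\gamma^{-1}e^{-\gamma t}$.

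**[A2]** $P[\sup_{s\le\delta}|X_s-X_0|>y\sqrt\delta]\le\gamma^{-1}e^{-\gamma y}$ for $0<\delta\le1$ and $y>0$.

**[A3]** In (1.1), $0\le\lambda_0\le K$ and $\int_0^T\lambda_0\ge T/K$. Moreover $K^{-1}\le\lambda^*\le K$, $\pi(\lambda^*)=1$, and $|\lambda^*(x)-\lambda^*(y)|\le\gamma^{-1}|x-y|^\gamma$.

The baseline may vanish and may depend on $T$. Random baselines independent of $X$ are covered by conditioning.

Write $w^*=1/\lambda^*$ and $L=\log T$, and let $\|\cdot\|$ be the norm of $L^2(\mathcal X,dx)$. Estimators $\hat\lambda$ take values in $[K^{-1},K]$. We use the likelihood risk of [6],
$$R_T=E\int\Big\{\lambda^*\log\frac{\lambda^*}{\hat\lambda}-\lambda^*+\hat\lambda\Big\}d\pi\ \asymp\ E\|1/\hat\lambda-w^*\|^2.\tag{2.1}$$

The estimator rests on one identity. For an interval $I$ and a bounded function $v$, summation over ordered pairs of distinct events in $I$ gives
$$E\sum_{s\ne t}v(X_s)w^*(X_t)=E\int_I\!\int_I\lambda_0(s)\lambda_0(t)(\lambda^*v)(X_s)\,ds\,dt=\Big(\int_I\lambda_0\Big)^2\mu(v).\tag{2.2}$$
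If $\mu(v)=0$, this vanishes whatever the baseline and the motion of $X$. A rapidly varying $v$ gives an informative equation only on short intervals. We therefore split the machine into frequency bands.

**The machine.** Fix an integer $r\ge0$. Let $V_m$ consist of the functions that are polynomials of degree at most $r$ on each dyadic cube of side $2^{-m}$. Let $\Pi_m$ be the orthogonal projection onto $V_m$, and put $D_0=\Pi_0$ and $D_m=\Pi_m-\Pi_{m-1}$. These operators are uniformly bounded in the sup-norm.

Take an integer $m_T\ge0$ with $4^{m_T}\le T$ and classes $\mathfrak F_m$ of functions bounded by a constant $F$. Set
$$\mathfrak F=\Big\{\sum_{m=0}^{m_T}D_mf_m:\ f_m\in\mathfrak F_m\Big\}.$$
Let $\mathcal N_m$ be the smallest size of a $T^{-2}$-net in $\mathfrak F_m$ for the sup-norm.

**The contrast.** At level $m$, partition $(0,T]$ into windows of length
$$\delta_m=T/\lceil4^mTL^{4+4/\gamma}\rceil.$$
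Assign the events independently and uniformly to groups $0,\dots,J$, where $J=\lceil L\rceil$. Let $\hat\mu(h)$ be the average of $h(X_t)$ over group $0$, and put $h^c=h-\hat\mu(h)$. Let $\hat P_{k,m}(h,u)$ be the average of $h(X_s)u(X_t)$ over the ordered pairs of distinct events of group $k$ that share a window of level $m$. Empty averages are zero. For $f,f'\in\mathfrak F$ and $v=f-f'$, define
$$\Psi_k(f\mid f')=\hat P_{k,0}\big((v^c)^2,1\big)+2\sum_{m=0}^{m_T}\hat P_{k,m}\big((D_mv)^c,\,1+f'^c\big).\tag{2.3}$$

Start from any fixed $\hat f_0\in\mathfrak F$. For $k=1,\dots,J$, use groups $0,\dots,k$ to choose an approximate minimizer $\hat f_k\in\mathfrak F$ of $\Psi_k(\cdot\mid\hat f_{k-1})$. The optimization error is
$$\Delta_T=\max_kE\Big[\Psi_k(\hat f_k\mid\hat f_{k-1})-\inf_{f\in\mathfrak F}\Psi_k(f\mid\hat f_{k-1})\Big].$$
Finally, $1/\hat\lambda$ is $1+\hat f_J^{\,c}$ truncated to $[K^{-1},K]$.

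**Theorem 2.1.** *Assume [A]. There are constants $C,c$, depending only on $d,r,F,K,\gamma$, such that for $T\ge3$,*
$$R_T\le C\Big[\Delta_T+\inf_{f\in\mathfrak F}\|f-w^*\|^2+\frac{(\log T)^c}{T}\max_{m\le m_T}4^m(1+\log\mathcal N_m)\Big].$$

Compared with Theorem 2.1 of [6], the entropy spent at spatial scale $2^{-m}$ carries the extra factor $4^m$. The proof is in Section 5.

## 3. Application to deep learning and the minimax rate

We use the composition classes of [14]. A function is in $C^\beta$ if its derivatives up to order $n=\lceil\beta\rceil-1$ are bounded and those of order $n$ are $(\beta-n)$-Hölder. Let $\mathcal G$ consist of the functions $g_q\circ\dots\circ g_0$ on $\mathcal X$, where $g_j:\mathbb R^{d_j}\to\mathbb R^{d_{j+1}}$, $d_0=d$ and $d_{q+1}=1$. Each component of $g_j$ depends on at most $t_j\ge1$ coordinates and has $C^{\beta_j}$-norm at most $K$. Put
$$\beta_j^-=\beta_j\wedge1,\qquad\beta_j^+=\beta_j\vee1,\qquad\beta_j^*=\beta_j\prod_{l>j}\beta_l^-,\qquad\Gamma=\prod_{l=0}^q\beta_l^-.$$
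The rate in [6] for a fully observed covariate is $\phi_T=T^{-2/(2+p)}$, with $p=\max_jt_j/\beta_j^*$. Our rate is $\psi_T=T^{-2/(2+\kappa)}$, with
$$\kappa=\max\left\{\max_j\Big(\frac{t_j}{\beta_j^*}+\frac2{\Gamma\beta_j^+}\Big),\ \max_{i<j}\frac1{\beta_j^+}\Big(\frac{t_i}{\beta_i^*}+\frac2\Gamma\Big)\right\}.\tag{3.1}$$

Let $m_T$ be the least integer with $4^{m_T}\ge T\psi_T$, and put $M_m=\lceil4^{-m}T\psi_T\rceil$. Let $\mathfrak F_m$ consist of the ReLU networks bounded by $F$ on $\mathcal X$ that have at most $C_0L$ layers and at most $C_0M_mL$ nonzero parameters, all in $[-1,1]$. Finer bands thus receive smaller networks. The constants $r,F,C_0$ are chosen large enough in terms of $\mathcal G$.

**Theorem 3.1.** *Assume [A] and $\lambda^*\in\mathcal G$. For large $T$, uniformly over these models,*
$$R_T\le C\{\Delta_T+\psi_T(\log T)^c\}.$$

**Theorem 3.2.** *Suppose that $t_j\le\min(d_0,\dots,d_j)$ for every $j$. If $K$ is large enough and $\gamma$ is small enough, there is $c'>0$ such that, for large $T$,*
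$$\inf_{\hat\lambda}\sup R_T\ge c'\psi_T.$$
*The infimum is over all estimators based on (1.2), and the supremum is over the models of Theorem 3.1. The bound persists if $\lambda_0\equiv1$ and $X$ is restricted to reversible, uniformly elliptic reflected diffusions.*

**Example 3.3.** For a Hölder class, $q=0$ and $t_0=d$. Then $\kappa=(d+2)/\beta$ and $\psi_T=T^{-2\beta/(2\beta+d+2)}$ for every $\beta>0$. Because (2.2) is exact, the roughness of $X$ does not limit the smoothness that can be exploited.

**Example 3.4.** Let $q=1$, $(t_0,t_1)=(8,1)$ and $(\beta_0,\beta_1)=(4,1)$, so that $\phi_T=T^{-1/2}$. Adding two dimensions to each layer would suggest $T^{-2/5}$. The true rate is $\psi_T=T^{-1/3}$, from the second term of (3.1). The outer layer can oscillate rapidly while the inner layer controls the phase of the oscillation.

**Remark 3.5.**

(i) Since $\kappa>p$ always, recording the covariate only at the events costs a power of $T$ in every class of Theorem 3.2. Not knowing the baseline costs at most a further logarithmic factor.

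(ii) As in [6], the network sizes depend on the class and the optimization error is left in the bound. We have not optimized the power of the logarithm.

(iii) Our conditions on $X$ are stronger than those of [6]. We exclude feedback from $N$ to $X$, and also jump covariates such as the last trade sign. We require exact stationarity, because an arbitrary baseline would absorb the effect of a covariate that is a function of the time of day.

## 4. Completing the marked ratio model

In the marked ratio model of [6, 12], events of type $i$ and mark $k$ have intensity
$$\lambda_0(t)\lambda^i(X_t)p_i^k(Y_t),\qquad\sum_kp_i^k=1.$$
Suppose that these processes are independent Poisson processes given $(X,Y)$, as in the simulation study of [6]. Put $\lambda^*=\sum_i\lambda^i$ and $r^i=\lambda^i/\lambda^*$. The intensity becomes $\lambda_0\lambda^*r^ip_i^k$, and the two-step method of [6] estimates the last two factors.

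The superposition of all events satisfies (1.1). Under [A], the estimator of Section 2 therefore supplies a third step from the same data. It needs no condition on $Y$, and its rate does not involve the dimension of $Y$. For estimates $\hat r^i,\hat p_i^k\in[0,1]$, the errors combine through
$$|\hat\lambda\hat r^i\hat p_i^k-\lambda^ip_i^k|\le|\hat\lambda-\lambda^*|+K|\hat r^i-r^i|+K|\hat p_i^k-p_i^k|.$$
The types and marks cannot improve the minimax rate of the third step. Indeed, when $r^i$ and $p_i^k$ are constant, they are independent of (1.2), and Theorem 3.2 applies.

## 5. Basic estimates and proof of Theorem 2.1

### 5.1 Preparations

We write $\mathfrak e$ for any quantity of the form
$$CL^c\Big\{T^{-1}\max_m4^m(1+\log\mathcal N_m)\Big\}^{1/2},$$
where $C,c$ may increase finitely many times. Since $R_T$ is bounded, we may assume that $T$ is large and that each such quantity is at most $L^{-1}$.

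Functions in $\mathfrak F$ are $O(L)$. Since (2.3) consists of averages, it is Lipschitz in $(f,f')$ for the sup-norm, with constant $O(L^2)$. Rounding the iterates to the nets thus changes $\Delta_T$, the approximation error and the loss by $O(T^{-1})$. So we may assume $\#\mathfrak F_m=\mathcal N_m$.

Put $\tilde h=h-\mu(h)$ and $z_f=1+\tilde f-w^*$. Since $\mu(w^*)=1$, we have $\|z_f\|\lesssim\|f-w^*\|$. For $v=f-f'$, write $v_m=D_mv$. Then
$$\tilde v=z_f-z_{f'}=\sum_m\tilde v_m,\qquad\sum_m\|\tilde v_m\|\lesssim\sqrt L\,\|\tilde v\|.\tag{5.1}$$
The inequality holds because $\tilde v_m$ is the $\mu$-centering of $D_m\tilde v$, and the functions $D_m\tilde v$ are orthogonal.

Let $\rho_m=2^{-m}L^{-2/\gamma}$ and
$$o_m(x)=\sup_{|y-x|\le\rho_m}|\tilde v_m(y)-\tilde v_m(x)|+L^{-2}|\tilde v_m(x)|.$$
We claim that
$$\|o_m\|\lesssim L^{-1}\|\tilde v_m\|.\tag{5.2}$$
On a cube $Q$ of level $m$, a polynomial $h$ of degree at most $r$ satisfies $\sup_Qh^2\lesssim|Q|^{-1}\int_Qh^2$ and $\sup_Q|\nabla h|\lesssim2^m\sup_Q|h|$. At distance more than $\rho_m$ from $\partial Q$, the oscillation is therefore $O(2^m\rho_m\sup_Q|\tilde v_m|)$. The rest of $Q$ has relative volume $O(2^m\rho_m)$. There we bound the oscillation by twice the supremum over $Q$ and its neighbors. Summing over $Q$ and using $2^m\rho_m\le L^{-2}$ gives (5.2).

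We have $\rho_m\ge L^2\sqrt{\delta_m}$, and there are at most $T^3$ windows. By [A2] and the Poisson tail bound, outside an event of probability $O(T^{-2})$,
$$\text{each window of level }m\text{ has at most }L^2\text{ events, and }X\text{ varies on it by at most }\rho_m.\tag{5.3}$$
In particular, $\lambda^*(X)$ varies by $O(L^{-2})$ on each window.

### 5.2 A deviation estimate for weighted time averages

**Lemma 5.1.** *Let $\omega\lesssim1/T$ be a probability density on $[0,T]$, let $h$ be bounded, and let $x\ge1$. With probability at least $1-2e^{-x}$,*
$$\Big|\int_0^T\omega(t)h(X_t)dt-\pi(h)\Big|\lesssim\|h\|\sqrt{Lx/T}+\|h\|_\infty L^2x/T.$$

*Proof.* Theorem 2 of [10] concerns centered variables $|Y_j|\le B$ with geometrically decaying $\alpha$-mixing coefficients. It gives
$$P\Big[\Big|\sum_{j\le n}Y_j\Big|\ge y\Big]\le2\exp\Big(-\frac{c_1y^2}{n\sigma^2+B^2+yB\log^2n}\Big),$$
where $\sigma^2=\sup_i\{\operatorname{Var}Y_i+2\sum_{j>i}|\operatorname{Cov}(Y_i,Y_j)|\}$ and $c_1$ depends only on the mixing rate.

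Take $Y_j=T\int_{j-1}^j\omega(t)\{h(X_t)-\pi(h)\}dt$. Then $B\lesssim\|h\|_\infty$ and $EY_j^2\lesssim\|h\|^2$. Bound the covariances by Cauchy–Schwarz up to lag $CL$, and by $4B^2\alpha^X(j-i-1)$ beyond it. This gives $\sigma^2\lesssim L\|h\|^2+\|h\|_\infty^2/T$, and the lemma follows. ∎

For a window $I$ of level $m$, put $B_I=\int_I\lambda_0$ and $W_m=\sum_IB_I^2$. By Cauchy–Schwarz, $W_m\ge T\delta_m/K^2$. Define
$$A_m(h)=W_m^{-1}\sum_IB_I\int_I\lambda_0(t)h(X_t)dt,\qquad A_{-1}(h)=\frac{\int_0^T\lambda_0(t)h(X_t)dt}{\int_0^T\lambda_0}.$$
These are time averages with weights at most $K^4/T$.

Let $\mathcal H$ collect the functions $1,\tilde f,z_f,|z_f|,\tilde v,\tilde v_m,o_m$ for all $f,f'\in\mathfrak F$ and all $m$. They are $O(L)$, and $\log\#\mathcal H\le T\mathfrak e^2$. By Lemma 5.1 and a union bound, with probability $1-O(T^{-2})$,
$$\big|(A_m-\pi)\big((\lambda^*)^nh_1h_2\big)\big|\le\mathfrak e(\|h_1\|+\mathfrak e)\tag{5.4}$$
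for all $h_1,h_2\in\mathcal H$, $n\in\{0,1,2\}$ and $-1\le m\le m_T$. In particular, $A_m(h_1^2)\lesssim\|h_1\|^2+\mathfrak e^2$.

### 5.3 A deviation estimate for pairs

Given $X$, the groups are independent Poisson processes with intensity $\lambda_t/(J+1)$. Fix $k\ge1$ and condition on $X$ and the groups preceding $k$. Set
$$U_m(h,u)=\frac{(J+1)^2}{W_m}\sum h(X_s)u(X_t),$$
with the sum over the pairs that define $\hat P_{k,m}$. Thus $\hat P_{k,m}(h,u)=U_m(h,u)/U_m(1,1)$. The conditional mean of $U_m(h,u)$ is
$$\bar U_m(h,u)=W_m^{-1}\sum_I\int_I\lambda_sh(X_s)ds\int_I\lambda_tu(X_t)dt.$$
The pathwise form of (2.2) is
$$\bar U_m(h,w^*)=A_m(\lambda^*h).\tag{5.5}$$

**Lemma 5.2.** *Let $h,u$ be fixed under the conditioning and bounded by $CL^2$. For $x\ge1$, the conditional probability that (5.3) holds and*
$$|U_m(h,u)-\bar U_m(h,u)|>CL^c\Big\{\sqrt{A_m(h^2)4^mx/T}+4^mx/T\Big\}$$
*is at most $2e^{-x}$.*

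*Proof.* Replace the contribution of a window by zero if it has more than $L^2$ events of group $k$. This changes nothing under (5.3). It changes the mean by $O(T^{-1})$, since each count is Poisson with mean at most one.

We have $(J+1)^2/W_m\lesssim L^c4^m/T$. The truncated contributions are therefore independent and bounded by $CL^c4^m/T$. Each involves at most $L^4$ pairs, so by Cauchy–Schwarz their variances sum to at most
$$L^4(J+1)^2W_m^{-1}\bar U_m(h^2,u^2)\lesssim L^c4^mT^{-1}A_m(h^2).$$
Bernstein's inequality completes the proof. ∎

For single events the same argument is simpler. The sum of $h(X_t)$ over group $0$, divided by $(J+1)^{-1}\int_0^T\lambda_0$, has conditional mean $A_{-1}(\lambda^*h)$ and conditional variance $O(LA_{-1}(h^2)/T)$. Apply Bernstein's inequality and (5.4) to the numerator and denominator of $\hat\mu$. With probability $1-O(T^{-2})$,
$$|\hat\mu(\tilde h)|\le\mathfrak e(\|\tilde h\|+\mathfrak e)\qquad\text{for all }h\text{ of the form }f,\ v\text{ or }v_m.\tag{5.6}$$

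### 5.4 Estimate of the contrast

**Lemma 5.3.** *Put $\langle h_1,h_2\rangle=\pi((\lambda^*)^2h_1h_2)/\pi((\lambda^*)^2)$. With probability $1-O(T^{-1})$, for all $k\ge1$ and $f\in\mathfrak F$, and with $z=z_{\hat f_{k-1}}$,*
$$\big|\Psi_k(f\mid\hat f_{k-1})-\langle z_f,z_f\rangle+\langle z,z\rangle\big|\le CL^{-1/2}(\|z_f\|^2+\|z\|^2)+\mathfrak e^2.$$

*Proof.* Under the conditioning of Section 5.3, $f'=\hat f_{k-1}$ and $u=w^*+z$ are fixed. As $f$ varies, $\tilde v_m$ takes at most $\mathcal N_m$ values. This is why each step uses a new group: the few pairs at level $m$ need to control only the entropy of that level.

Apply Lemma 5.2 at level $m$ to $(\tilde v_m,u)$, $(\tilde v_m,1)$ and $(1,1)$, with $x=3L+\log\mathcal N_m$. Apply it at level $0$ to $(\tilde v^2,1)$, with $x=3L+\sum_m\log\mathcal N_m$. We work on the event where all these bounds hold, together with (5.3), (5.4) and (5.6). The deviations $U-\bar U$ are then at most $\mathfrak e(\|\tilde v_m\|+\mathfrak e)$ in the first two cases, $\mathfrak e$ in the third, and $\mathfrak e(\|\tilde v\|+\mathfrak e)$ in the last.

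We now compute the means. By (5.5), (5.4) and $\mu(\tilde v_m)=0$,
$$|\bar U_m(\tilde v_m,w^*)|\le\mathfrak e(\|\tilde v_m\|+\mathfrak e).$$
For $s,t$ in one window, $|(\lambda^*\tilde v_m)(X_s)-(\lambda^*\tilde v_m)(X_t)|\lesssim o_m(X_t)$. By (5.2) and (5.4),
$$\big|\bar U_m(\tilde v_m,z)-A_m((\lambda^*)^2\tilde v_mz)\big|\lesssim A_m(o_m|z|)\lesssim L^{-1}\|\tilde v_m\|\|z\|+\mathfrak e(\|z\|+\mathfrak e).$$
For $h\ge0$, (5.3) gives $\bar U_m(h,1)=A_m((\lambda^*)^2h)(1+O(L^{-2}))$. In particular, $U_m(1,1)=\pi((\lambda^*)^2)+O(L^{-1})$. Using (5.4) once more and dividing by $U_m(1,1)$, we obtain
$$\hat P_{k,m}(\tilde v_m,u)=\langle\tilde v_m,z\rangle+O\big(L^{-1}\|\tilde v_m\|\|z\|+\mathfrak e(\|\tilde v_m\|+\|z\|+\mathfrak e)\big),\tag{5.7}$$
$$\hat P_{k,0}(\tilde v^2,1)=\langle\tilde v,\tilde v\rangle+O\big(L^{-1}\|\tilde v\|^2+\mathfrak e(\|\tilde v\|+\mathfrak e)\big).\tag{5.8}$$
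Also $|\bar U_m(\tilde v_m,1)|\lesssim A_m(\tilde v_m^2)^{1/2}$, so $|\hat P_{k,m}(\tilde v_m,1)|\lesssim\|\tilde v_m\|+\mathfrak e$.

It remains to pass to the empirical centering $h^c=\tilde h-\hat\mu(\tilde h)$. This changes the left side of (5.7) by
$$-\hat\mu(\tilde v_m)\hat P_{k,m}(1,1+f'^c)-\hat\mu(\tilde f')\hat P_{k,m}(\tilde v_m,1),$$
and that of (5.8) by $O(L|\hat\mu(\tilde v)|)$. By (5.6), both changes fit within the stated errors.

Sum over $m$ and use (5.1). The main term is $\langle\tilde v,\tilde v\rangle+2\langle\tilde v,z\rangle=\langle z_f,z_f\rangle-\langle z,z\rangle$. The inequality $\mathfrak ey\le L^{-1/2}y^2+L^{1/2}\mathfrak e^2$ puts the errors in the required form. ∎

### 5.5 Proof of Theorem 2.1

Let $f^\circ$ minimize $\|f-w^*\|$ over $\mathfrak F$, and let $\Delta_{T,k}\ge0$ be the realized optimization gap at step $k$. Apply Lemma 5.3 to $\hat f_k$ and to $f^\circ$. Since $\langle h,h\rangle\asymp\|h\|^2$, for large $T$ we get
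$$\|z_{\hat f_k}\|^2\le\tfrac13\|z_{\hat f_{k-1}}\|^2+C\big(\|f^\circ-w^*\|^2+\Delta_{T,k}\big)+\mathfrak e^2.$$
After $J$ steps, the initial error contributes $O(3^{-J}L^2)\le\mathfrak e^2$. By (5.6), $\|1/\hat\lambda-w^*\|\le\|z_{\hat f_J}\|+\mathfrak e$. The loss is bounded on the exceptional event, which has probability $O(T^{-1})$. Taking expectations and using (2.1) proves the theorem. ∎

## 6. Approximation in each band and proof of Theorem 3.1

For a cube $Q\subset\mathcal X$, let $\mathcal E_Q(h)$ be the sup-norm distance on $Q$ from $h$ to the polynomials of degree at most $r$.

**Lemma 6.1.** *Let $r$ be large enough in terms of $\beta_0,\dots,\beta_q$. For $w\in\mathcal G$ and $1\le M\le T$, there is a ReLU network $f$ with $O(L)$ layers and $O(ML)$ nonzero parameters in $[-1,1]$ such that $\|w-f\|_\infty\lesssim M^{-1/\kappa}+T^{-1}$. On every cube $Q$ of side $\ell$,*
$$\mathcal E_Q(w-f)\lesssim(\ell^2/M)^{1/\kappa}+T^{-1},\qquad\mathcal E_Q(w)\lesssim\ell^{2/\kappa}.$$

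### 6.1 Construction of the network

Put $h_j=M^{-1/t_j}$. Replace each component $g$ of $g_j$ by
$$\bar g(y)=\sum_{k\in\mathbb Z^{t_j}}B(y/h_j-k)P_{kh_j}(y).$$
Here $P_x$ is the Taylor polynomial of $g$ at $x$ of degree $\lceil\beta_j\rceil-1$, and $B$ is the tensor cardinal B-spline of degree $\lceil\beta_j\rceil+1$.

The translates of $B$ sum to one. Subtracting $P_x$ from each $P_{kh_j}$ shows that the derivatives of $\bar g-P_x$ at $x$ of order $n\le\lceil\beta_j\rceil$ are $O(h_j^{\beta_j-n})$. Hence
$$\|\bar g\|_{C^{\beta_j}}\lesssim1,\qquad\|g-\bar g\|_\infty\lesssim h_j^{\beta_j},\qquad\|\nabla(g-\bar g)\|_\infty\lesssim h_j^{\beta_j-1}\ \text{ if }\beta_j>1.\tag{6.1}$$

By the truncated power formula for $B$, on a bounded box $\bar g$ is a sum of $O(M)$ products. Each product has boundedly many factors. Each factor is an affine function or its positive part, with coefficients $O(T)$.

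A ReLU network of depth and size $O(L)$ computes such a product to any prescribed polynomial accuracy $T^{-C}$ [20; 14, Appendix A]. Coefficients of polynomial size are produced by $O(L)$ doublings. The maps $\bar g_j$ are uniformly Hölder, so for large $C$ the composed networks approximate $\bar g_q\circ\dots\circ\bar g_0$ within $T^{-1}$. It remains to estimate the error of this composite.

### 6.2 Proof of Lemma 6.1

Write $F_j=g_j\circ\dots\circ g_0$ and $\bar F_j=\bar g_j\circ\dots\circ\bar g_0$, and put $e_j=F_j-\bar F_j$ and $\Gamma_j=\prod_{l\le j}\beta_l^-$. Starting from $b_0=\beta_0$, $p_0=t_0/\beta_0$ and $\kappa_0=(t_0+2)/\beta_0$, define
$$b_j=\beta_j^-b_{j-1}\wedge\beta_j\Gamma_{j-1},\qquad p_j=\frac{p_{j-1}}{\beta_j^-}\vee\frac{t_j}{\beta_j},\qquad\kappa_j=\frac{\kappa_{j-1}}{\beta_j^-}\vee\frac{(t_j\vee p_{j-1})+2/\Gamma_{j-1}}{\beta_j}.$$
By induction, $b_j\ge\Gamma_j$ and $\kappa_j\ge p_j\vee(2/b_j)$. Unrolling the recursion and using $\Gamma_{j-1}\beta_j^*=\Gamma\beta_j^+$ gives $\kappa_q=\kappa$.

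By (6.1) and Hölder continuity, $\|e_j\|_\infty\lesssim M^{-1/p_j}$. Both $F_j$ and $\bar F_j$ oscillate on $Q$ by $O(\ell^{\Gamma_j})$. It therefore suffices to prove, componentwise,
$$\mathcal E_Q(F_j)+\mathcal E_Q(\bar F_j)\lesssim\ell^{b_j},\qquad\mathcal E_Q(e_j)\lesssim(\ell^2/M)^{1/\kappa_j}.\tag{6.2}$$
We argue by induction, allowing the polynomial degree to grow by a bounded factor at each step.

For $j=0$, Taylor's formula gives the first bound. It also gives $\mathcal E_Q(e_0)\lesssim(h_0\wedge\ell)^{\beta_0}\le(h_0^{t_0}\ell^2)^{1/\kappa_0}$.

If $j\ge1$ and $\beta_j\le1$, then $b_j=\Gamma_j$ and $\kappa_j\ge p_j+2/\Gamma_j$. So (6.2) follows from $\mathcal E_Q(e_j)\lesssim M^{-1/p_j}\wedge\ell^{\Gamma_j}$.

Now let $\beta=\beta_j>1$. Drop the index $j-1$ from $F,\bar F,e$, and the index $j$ from $g,\bar g,h$. Put
$$a=\ell^{\Gamma_{j-1}},\qquad\omega=\ell^{b_{j-1}}\le a,\qquad\eta=M^{-1/p_{j-1}}.$$
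For $\varphi$ bounded in $C^\beta$,
$$\mathcal E_Q(\varphi\circ\bar F)\lesssim a^\beta+\|\nabla\varphi\|_\infty\,\omega,\tag{6.3}$$
and likewise for $F$. To see this, replace $\bar F$ by its polynomial approximation, and then replace $\varphi$ by its Taylor polynomial at a value of that approximation. This proves the first part of (6.2). With $\varphi=g-\bar g$, (6.1) and (6.3) give
$$\mathcal E_Q((g-\bar g)\circ\bar F)\lesssim(h\wedge a)^\beta+h^{\beta-1}(h\wedge\omega).\tag{6.4}$$
For the other part of $e_j$, we claim
$$\mathcal E_Q(g\circ F-g\circ\bar F)\lesssim\mathcal E_Q(e)+\eta\omega+a^{\beta-1}(a\wedge\eta)+\eta^{\beta-1}(\eta\wedge\omega).\tag{6.5}$$

Suppose first that $\eta\le a$. Then $F(Q)$ and $\bar F(Q)$ lie in a ball of radius $O(a)$. Let $P$ be the Taylor polynomial of $g$ at its center. On this ball $|\nabla(g-P)|\lesssim a^{\beta-1}$, so $g-P$ contributes $O(a^{\beta-1}\eta)$. Next, $P(F)-P(\bar F)=e\cdot V(F,\bar F)$ for a polynomial map $V$ with bounded coefficients. Replacing $F,\bar F$ inside $V$ by polynomials costs $O(\eta\omega)$. Replacing $e$ then costs $O(\mathcal E_Q(e))$.

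If $\eta>a$, let $y_0$ be a value of $e$ on $Q$. The preceding argument applies to $F$ and $\bar F+y_0$, which differ by $O(a)$ on $Q$. What remains is $\varphi\circ\bar F$ with $\varphi=g(\cdot+y_0)-g$. Here $\|\nabla\varphi\|_\infty\lesssim\eta+\eta^{\beta-1}$, so (6.3) completes the proof of (6.5).

Finally, we show that the $\kappa_j$-th power of each term in (6.4) and (6.5) is $O(\ell^2/M)$. For $\mathcal E_Q(e)$, use the induction hypothesis and $\kappa_j\ge\kappa_{j-1}$. Also
$$(\eta\omega)^{\kappa_j}\le\eta^{p_{j-1}}\omega^{2/b_{j-1}}=\ell^2/M,\qquad(h\wedge a)^{\beta\kappa_j}\le h^{t_j}a^{2/\Gamma_{j-1}}=\ell^2/M.$$
For the remaining three terms, note that
$$(x^{\beta-1}y)^{\kappa_j}\le x^Ay^B\qquad\text{if }0<y\le x\le1,\quad B\le\kappa_j,\quad A+B\le\beta\kappa_j.$$
Apply this with $(x,y,A,B)$ equal to
$$(h,\,h\wedge\omega,\,t_j,\,2/b_{j-1}),\quad(a,\,a\wedge\eta,\,2/\Gamma_{j-1},\,p_{j-1}),\quad(\eta,\,\eta\wedge\omega,\,p_{j-1},\,2/b_{j-1}).$$
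In each case $x^Ay^B\le\ell^2/M$. ∎

### 6.3 Proof of Theorem 3.1

Compose the last layer of $\lambda^*$ with a smooth function equal to $1/y$ on $[K^{-1},K]$. This shows that $w^*\in\mathcal G$ with a larger radius. Let $f_m$ be given by Lemma 6.1 with $M=M_m$, and note that $T\psi_T=\psi_T^{-\kappa/2}$.

For $m\ge1$, the operator $D_m$ annihilates $V_{m-1}$. Hence
$$\|D_m(w^*-f_m)\|_\infty\lesssim(4^{-m}/M_m)^{1/\kappa}+T^{-1}\lesssim\psi_T^{1/2}.$$
For $m=0$, the same estimate follows from the sup-norm bound in the lemma. Moreover, $\|w^*-\Pi_{m_T}w^*\|_\infty\lesssim4^{-m_T/\kappa}\le\psi_T^{1/2}$. Thus $\inf_{\mathfrak F}\|f-w^*\|^2\lesssim L^2\psi_T$.

By Lemma 5 of [14], after inactive nodes are removed, networks of depth $O(L)$ with $s$ nonzero parameters have entropy $O(s\{L\log s+\log(1/\delta)\})$ at radius $\delta$. So $\log\mathcal N_m\lesssim M_mL^3$. Since $4^mM_m\le5T\psi_T$, Theorem 2.1 gives the result. ∎

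## 7. Time-changed Brownian motion and proof of Theorem 3.2

### 7.1 Preparations

We let the covariate run on the clock of the trading activity, in the spirit of Clark [1]. Let $\iota:\mathbb R^d\to\mathcal X$ replace each coordinate by its distance to $2\mathbb Z$. Take a continuous $g$ on $\mathcal X$ with $\|g\|_\infty\le1/2$ and $\int g=0$, and extend it to $\mathbb R^d$ as $g\circ\iota$.

Let $B$ be a Brownian motion with initial density $1+g$ on $\mathcal X$. Let $(\sigma_k)$ be the points of an independent unit Poisson process. Put
$$S(s)=\int_0^s(1+g(B_u))du,\qquad X_t=\iota(B_{S^{-1}(t)}),$$
and place the events at the times $S(\sigma_k)$. Then (1.1) holds with $\lambda_0\equiv1$ and $w^*=1+g$.

By the time-change theorem [7, Theorem 6.2.1], $X$ is reversible for $\pi=(1+g)dx$, with Dirichlet form $\frac12\int|\nabla h|^2dx$. In particular $\pi(\lambda^*)=1$. The Poincaré inequality on the cube gives a spectral gap that is uniform in $g$, and hence [A1]. Since $S^{-1}(\delta)\le2\delta$ and $\iota$ is Lipschitz, [A2] holds too. Denote the law of the data (1.2) by $P_g$.

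### 7.2 Estimate of the Kullback–Leibler divergence

**Lemma 7.1.** *Let $1/\ell\in\mathbb N$, and let $\varepsilon$ be small enough in terms of $d$. Suppose that $\|g\|_\infty\le\varepsilon$ and*
$$\Big|\int_0^1s^n g(\ell(k+s),x_2,\dots,x_d)\,ds\Big|\le\varepsilon\ell\qquad(n=0,1)\tag{7.1}$$
*for all integers $0\le k<1/\ell$ and all $x_2,\dots,x_d$. Then $\mathrm{KL}(P_g,P_0)\le1+CT\varepsilon^2\ell^2$ for $T\ge1$.*

*Proof.* Reflection preserves (7.1) up to a factor two. On each interval $[k\ell,(k+1)\ell]$ of the first variable, split $g$ into its projection on affine functions, which is $O(\varepsilon\ell)$, and the orthogonal remainder. Taylor's formula then gives, for complex Schwartz functions $\Phi$,
$$\Big|\int g\Phi\Big|\lesssim\varepsilon\min\big\{\|\Phi\|_{L^1},\ \ell\|\Phi\|_{L^1}+\ell^2\|\partial_1^2\Phi\|_{L^1}\big\}.\tag{7.2}$$

Fix $B_0=x$. We expand the density of $(S(\sigma_1),B_{\sigma_1})$ in powers of $g$. For $\operatorname{Re}z>0$, let $G_z(y)=(2\pi z)^{-d/2}e^{-|y|^2/(2z)}$. Put $H_0(z,y)=e^{-z}G_z(y-x)$ and
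$$H_n(z,y)=e^{-z}z^n\int_{\Sigma_n}\int\prod_{i=0}^nG_{s_iz}(y_{i+1}-y_i)\prod_{i=1}^ng(y_i)\,dy_1\cdots dy_n\,ds.$$
Here $y_0=x$, $y_{n+1}=y$, and the simplex $\Sigma_n=\{s_i\ge0,\ s_0+\dots+s_n=1\}$ has mass $1/n!$. For real $t>0$,
$$H_n(t,y)\,dy=\frac{e^{-t}}{n!}E\big[(S(t)-t)^n;\ B_t\in dy\big].\tag{7.3}$$

If $|z-t|\le t/10$, then $\operatorname{Re}(1/z)\ge1/(1.1t)$. Therefore
$$|\partial_1^kG_{sz}|\le C(st)^{-k/2}G_{1.2st}\qquad(k=0,1,2).$$
In particular, $H_n$ is holomorphic in $z$. Apply (7.2) to the integral in $y_1$, and bound the other factors $g$ by $\varepsilon$. Relative to the bound that uses only $|g|\le\varepsilon$, this gains the factor
$$1\wedge\Big(\ell+\frac{\ell^2}{s_0t}+\frac{\ell^2}{s_1t}\Big).$$
Under the uniform law on $\Sigma_n$, each $s_i$ has density at most $n$, so $Es_i^{-3/4}\le4n$. The mean of the factor is thus at most $8n\vartheta(t)$, where $\vartheta(t)=\ell+\{1\wedge(\ell^2/t)^{3/4}\}$. Convolving the Gaussians gives
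$$|H_n(z,y)|\le\frac{(C\varepsilon t)^n}{n!}\vartheta(t)e^{-0.9t}G_{1.2t}(y-x)\qquad(n\ge1).\tag{7.4}$$
By Cauchy's estimate on the circle of radius $t/10$, the series $H=\sum_{n\ge0}(-\partial_t)^nH_n$ converges for small $\varepsilon$, and
$$|H-H_0|(t,y)\le C\varepsilon\vartheta(t)e^{-0.9t}G_{1.2t}(y-x).$$

To identify $H$, multiply it by $e^{-ut}\chi(y)$, with $u\ge0$ and $\chi$ bounded, and integrate by parts in $t$. The boundary terms vanish, since (7.4) gives $\int|\partial_t^kH_n|dy=O(t^{n-k}e^{-0.9t})$ for $k<n$. By (7.3), the result is
$$\sum_{n\ge0}(-u)^n\iint e^{-ut}\chi(y)H_n(t,y)\,dy\,dt=E\big[e^{-uS(\sigma_1)}\chi(B_{\sigma_1})\big].$$
Thus $H$ is the required density, and $H_0$ is the density when $g=0$. The integral $\int G_{1.2t}^2/G_t$ is finite and independent of $t$. Hence, uniformly in $x$,
$$\iint\frac{(H-H_0)^2}{H_0}\lesssim\varepsilon^2\int_0^\infty\vartheta(t)^2e^{-0.8t}dt\lesssim\varepsilon^2\ell^2.$$

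The data are a function of the Markov chain $(S(\sigma_k),B_{\sigma_k})_{k\ge0}$, with $\sigma_0=0$, stopped when its first coordinate exceeds $T$. The expected number of steps is at most $2T+1$. Each step has divergence at most the $\chi^2$ bound above, and the initial law contributes at most $\int g^2\le1$. The chain rule proves the lemma. ∎

### 7.3 Construction of the hypotheses

Fix a term attaining the maximum in (3.1), with index $j$ or indices $i<j$. Let $a$ be small with $1/a\in\mathbb N$, and put $\varepsilon=a^{\beta_j^*}$. An interval $[ka,(k+1)a]$ with $k\in\mathbb Z$ is called an $a$-cell.

Put $a_j=a$. For $l=j-1,\dots,0$, let $n_l$ be the largest odd integer not exceeding $a_{l+1}^{1-1/\beta_l^-}$, and set $a_l=a_{l+1}/n_l$. Let $\zeta_l$ be the continuous zigzag that fixes the endpoints of every $a_{l+1}$-cell and traverses the cell $n_l$ times, with slopes $\pm n_l$.

The map $\zeta_l$ preserves Lebesgue measure on $[0,1]$ and sends each $a_l$-cell affinely onto an $a_{l+1}$-cell. It is the identity if $\beta_l\ge1$. Otherwise it is uniformly $\beta_l$-Hölder on bounded sets, because $n_ly\wedge a_{l+1}\le y^{\beta_l}$ for $y\ge0$. Since $a_l\asymp a_{l+1}^{1/\beta_l^-}$,
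$$\ell:=a_0\asymp\varepsilon^{1/(\Gamma\beta_j^+)}.\tag{7.5}$$

We build the layers as follows.

- A layer $l<j$ applies $\zeta_l$ to the first coordinate and copies the other coordinates that are still needed. The condition on the dimensions permits this.
- Layer $j$ outputs $a^{\beta_j}\{2+\Theta(y/a)\}^{\beta_j/\beta_j^*}$. Here $|\Theta|\le1$, and the derivatives of $\Theta$ of each order are bounded independently of $a$.
- A layer $l>j$ applies $y\mapsto y^{\beta_l^-}$ to this positive value.

The output is $\varepsilon(2+\Theta)$. After smooth cutoffs outside a fixed box, all layers have bounded Hölder norms. Write the output as $2\varepsilon+g_\theta(x)$. We now specify how it depends on a binary vector $\theta$.

*Case 1: a single index $j$.* Let $t=t_j$. Choose a nonzero $\varphi\in C_c^\infty((0,1)^t)$ with $|\varphi|\le1$, whose moments of orders zero and one in the first variable vanish. Take
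$$\Theta(y)=\sum_{k\in\{0,\dots,a^{-1}-1\}^t}\theta_k\varphi(y-k).$$
Each $\ell$-cell is mapped affinely onto an $a$-cell, so the integrals in (7.1) vanish. Let $n=a^{-t}$ be the length of $\theta$, and let $d_H$ be the Hamming distance. Preservation of measure gives
$$\|g_\theta-g_{\theta'}\|^2\gtrsim\varepsilon^2d_H(\theta,\theta')/n.\tag{7.6}$$
Here $n=\varepsilon^{-t_j/\beta_j^*}$.

*Case 2: a pair $i<j$.* If $\beta_i\le1$, this term of (3.1) is at most the single-index term for $i$. So we may assume $\beta_i>1$. Then $\zeta_i$ is the identity and $b:=a_i=a_{i+1}$.

Let $t=t_i$ and $h=1/\lfloor b^{-1/\beta_i}\rfloor$. Choose $\varphi\in C_c^\infty((0,1)^t)$ with $0\le\varphi\le1/5$ and $\varphi=1/5$ on $[1/4,3/4]^t$. Replace layer $i$ by
$$y\mapsto y_1+bZ_\theta(y),\qquad Z_\theta(y)=\sum_{k\in\{0,\dots,h^{-1}-1\}^t}\theta_k\varphi(y/h-k).$$
Its $C^{\beta_i}$-norm on bounded sets is bounded, since $b\le h^{\beta_i}$.

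Let $\Theta$ be the $1$-periodic extension of $\chi^{(2\nu)}$. Here $\chi\ne0$ is smooth, supported in $[2/5,3/5]$, symmetric about $1/2$, and scaled so that $|\Theta|\le1$. The integer $\nu$ is fixed below. The intervening zigzags map $b$-cells affinely onto $a$-cells, and $\Theta(1-s)=\Theta(s)$. Consequently
$$g_\theta(x)=\varepsilon\Theta\big(y_1/b+Z_\theta(y)\big),\qquad y=(\zeta_{i-1}\circ\dots\circ\zeta_0(x_1),x_2,\dots,x_t).$$

To verify (7.1), parametrize a $b$-cell by $s\in[0,1]$. Modulo integers, the argument of $\Theta$ is $s+Z(s)$, where $0\le Z\le1/5$ and $Z^{(k)}=O((b/h)^k)$. For small $a$, this map is increasing. Its range contains $[2/5,3/5]$ and meets no other part of the support of $\Theta$. Its inverse $\tau$ satisfies $\tau^{(k)}=O((b/h)^{k-1})$ for $k\ge1$. For $k=0,1$, substitution and integration by parts give
$$\int_0^1s^k\Theta(s+Z(s))ds=\frac1{k+1}\int\chi\,(\tau^{k+1})^{(2\nu+1)}=O\big((b/h)^{2\nu-1}\big).$$
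Since $b/h\asymp b^{1-1/\beta_i}$ is of the order of a positive power of $\varepsilon$, a fixed large $\nu$ makes this $O(\ell)$. Each $\ell$-cell is mapped affinely onto a $b$-cell, so (7.1) holds up to a constant.

Suppose $\theta_k\ne\theta_k'$. On the central part of the corresponding cube, the two functions differ by $\pm\varepsilon\{\Theta(y_1/b+1/5)-\Theta(y_1/b)\}$. The mean square of this over a period is $2\varepsilon^2\int_0^1\Theta^2$, and $b/h\to0$. Hence (7.6) holds with $n=h^{-t}\asymp\varepsilon^{-t_i/(\beta_i^*\beta_j^+)}$.

In both cases, (7.5) and (3.1) give
$$n/\ell^2\asymp\varepsilon^{-\kappa}.\tag{7.7}$$

### 7.4 Proof of Theorem 3.2

Subtract from each $g_\theta$ its mean, which is $O(\varepsilon\ell)$. The hypotheses of Lemma 7.1 then hold with $C\varepsilon$ in place of $\varepsilon$. The intensity $1/(1+g_\theta)$ is obtained by composing the last layer with a smooth function. It therefore belongs to $\mathcal G$ for large $K$, and the model of Section 7.1 satisfies [A] for small $\gamma$.

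The Varshamov–Gilbert bound [17, Lemma 2.9] provides at least $2^{n/8}$ vectors $\theta$ at mutual Hamming distance at least $n/8$. By (7.6) and $\ell\to0$, the corresponding functions $w^*=1+g_\theta$ are separated in $L^2$ by a constant multiple of $\varepsilon$.

By Fano's inequality, Lemma 7.1 and (7.7), every test among these hypotheses has maximal error probability at least
$$1-\frac{1+CT\varepsilon^2\ell^2+\log2}{(n/8)\log2}\ \ge\ 1-CT\varepsilon^{2+\kappa}-o(1).$$
Choose $a$ so that $\varepsilon\sim c_0T^{-1/(2+\kappa)}$ with $c_0$ small. The error probability is then at least $1/2$. By (2.1), the maximal risk of every estimator is at least a constant multiple of $\varepsilon^2\asymp\psi_T$. ∎
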